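\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}

\begin{document}

\title{A Short Proof of Average Cost Optimality for\\
Threshold Signaling between Two Symmetric Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete-time system of two queues, each with its own controller, is considered.
Each queue has Bernoulli arrivals of rate $\lambda$ and geometric service of rate $\mu$,
and both incur the same convex increasing holding cost.
A controller sees only its own queue and the past routing decisions, and may pass one
customer per time slot to the other queue.
Ouyang and Teneketzis proved that a threshold policy based on common information minimizes
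the average cost per unit time, provided that $\mu>\lambda$, the initial queue lengths have
commonly known distributions with finite support, and the average cost without routing is finite.
A short, self-contained proof of this theorem is given, and the last of the three assumptions is removed.
The proof uses one comparison process, in which the two servers share a single queue.
No policy has fewer customers than this pooled queue. The threshold policy exceeds it by at most a
constant, and matches it from some finite time on.
The same comparison yields the finite horizon optimality of the policy when the initial queue
lengths are equal and commonly known.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Routing to parallel queues has been studied extensively for a single controller who observes
every queue (see \citet{winston,weber,ephremides}).
Much less is known when the information is divided among several controllers.
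The work in \citet{pandelis} solves a load balancing problem in which information is shared with a delay.
In \citet{OT}, two controllers share nothing but their routing decisions, so that the information
structure is of the control sharing type (see \citet{mahajan}).
Each decision then moves a customer, or does not, and in either case tells the other controller
something about the sender's queue.

In this paper we revisit the problem of \citet{OT}, which we cite as OT, with the numbering of the arXiv version.
The authors of OT introduce a policy $\hat g$ under which a controller gives up a customer when its
queue reaches the midpoint of the commonly known range of queue lengths.
Their main result, Theorem~2 of OT, is that $\hat g$ minimizes the average cost per unit time.
It assumes that service is faster than arrivals, that the initial distributions have finite support,
and that the average cost without routing is finite.
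Their proof is the only one we know of.
It couples the controlled queues with two uncontrolled queues through a long case analysis,
shows by contradiction that the queues become balanced, applies ergodic theorems,
and uses a further coupling to compare initial conditions.

We compare the system instead with a pooled queue, that is, one waiting line attended by both servers.
Three questions arise. By how much can the system under $\hat g$ exceed the pooled queue?
Does the excess disappear? Can it affect the average cost when the holding cost grows quickly?
Sections~\ref{sec:prelim}--\ref{sec:infinite} answer them, and Section~\ref{sec:diss} returns to them.

\subsection*{Contribution of the paper}
We give a short proof of Theorem~2 of OT which does not need the assumption on the cost without routing.
Its main observation is that, under $\hat g$, the system can fall behind the pooled queue only
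while it holds a bounded number of customers.
The excess is therefore bounded by a constant on every sample path.
This bound replaces the coupling with uncontrolled queues (Lemmas~4--6 of OT), and it makes the
eventual balancing (Lemma~8 of OT) easy.
Starting the pooled queue empty replaces the comparison of initial conditions (Lemma~9 of OT).
The theorem then follows from Fatou's lemma and dominated convergence.
The only outside results we use are textbook facts about Markov chains.

Several ingredients are not new.
The contraction of the commonly known range, our Lemma~\ref{lm:width}, is essentially Lemma~1 and
Corollary~1 of OT. The use of convexity follows their finite horizon argument.
The pooled queue has the transition probabilities of the chain in their Lemma~7, and the domination of a chain
by a multiple of its stationary distribution appears in the proof of their Lemma~6.
We prove all of these again.
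Labeling servers by the rank of their queues is a standard coupling device in load balancing
(see \citet{vanderboor}), and is also used in Lemma~4 of OT.
The pooled queue is a classical benchmark (see \citet{smith}).
That nearly balanced queues perform nearly as well as a pooled system is familiar from diffusion
limits (see \citet{foschini,mendelson}).

\subsection*{Organization}
Section~\ref{sec:model} states the model and the two optimization problems.
Section~\ref{sec:pool} constructs the pooled queue and derives a lower bound for all policies.
Section~\ref{sec:prelim} describes $\hat g$ and derives the corresponding upper bounds.
The finite horizon problem is treated in Section~\ref{sec:finite}, and the average cost problem in
Section~\ref{sec:infinite}. Section~\ref{sec:diss} concludes.
The lemmas are proved in the appendices.

\subsection*{Notation}
Subscripts denote time and superscripts denote queues.
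We write $\mathbb Z_+=\{0,1,\dots\}$, $x^+=\max(x,0)$ and $X_{0:t}=(X_0,\dots,X_t)$, and we abbreviate
probability mass function to PMF. ``Increasing'' is meant in the weak sense.
Relations between random variables hold almost surely (a.s.).

\section{System Model and Problem Formulation}
\label{sec:model}

\subsection*{System Model}
Let $X^i_t\in\mathbb Z_+$ be the length of queue $i=1,2$ at the start of slot $t$.
The arrival indicators $A^i_t$ are Bernoulli with parameter $\lambda$, and the potential service
completions $D^i_t$ are Bernoulli with parameter $\mu$.
The initial length $X^i_0$ has PMF $\pi^i_0$, known to both controllers.
All of these random variables are independent. The queues evolve by
\begin{align}
\overline X^i_t=(X^i_t-D^i_t)^++A^i_t,\qquad
X^i_{t+1}=\overline X^i_t-U^i_t+U^j_t\quad(j\ne i),
\label{eq:dyn}
\end{align}
where $U^i_t\in\{0,1\}$ is the number of customers sent by controller $i$, and $U^i_t=0$ if $\overline X^i_t=0$.
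When it chooses $U^i_t$, controller $i$ knows
\begin{align*}
I^i_t=\bigl\{X^i_{0:t},A^i_{0:t},\overline X^i_{0:t},U^1_{0:t-1},U^2_{0:t-1},\pi^1_0,\pi^2_0\bigr\}.
\end{align*}
The set $\mathcal G_d$ of decentralized policies consists of the rules $U^i_t=g^i_t(I^i_t)$.
The larger set $\mathcal G_c$ of centralized policies consists of the rules $U^i_t=g^i_t(I^1_t,I^2_t)$.

\subsection{The finite horizon problem}
Under a policy $g$, the holding cost in slot $t$ is
\begin{align*}
H^g_t:=c_t(X^1_t)+c_t(X^2_t),
\end{align*}
where $c_t:\mathbb Z_+\to\mathbb R$ is convex and increasing.
Adding a constant to $c_t$ affects all policies equally, so we take $c_t\ge0$.
For a horizon $T$, the problem is to minimize $J^g_T:=\sum_{t=0}^{T-1}\E[H^g_t]$ over $g\in\mathcal G_d$.

\subsection{The infinite horizon average cost per unit time problem}
Here $c_t=c$ for all $t$, and the problem is to minimize
$J^g:=\limsup_{T\to\infty}J^g_T/T$ over $g\in\mathcal G_d$.

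\section{Qualitative Properties of Arbitrary Policies}
\label{sec:pool}

In this section we bound the cost of any policy $g\in\mathcal G_c$ from below.
Let $S_t:=X^1_t+X^2_t$ and $A_t:=A^1_t+A^2_t$, and define the increasing function
\begin{align*}
F_t(s):=c_t(\lfloor s/2\rfloor)+c_t(\lceil s/2\rceil),\qquad s\in\mathbb Z_+ .
\end{align*}
By convexity, moving a customer from a longer queue to a shorter one never raises the cost. Hence
\begin{align}
H^g_t\ge F_t(S_t),\quad\text{with equality if }|X^1_t-X^2_t|\le1 .
\label{eq:convex}
\end{align}

We label the two servers by the rank of their queues:
\begin{align*}
(D^{\max}_t,D^{\min}_t):=
\begin{cases}
(D^1_t,D^2_t)&\text{if }X^1_t\ge X^2_t,\\
(D^2_t,D^1_t)&\text{otherwise.}
\end{cases}
\end{align*}
Fix a constant $R_0\in\mathbb Z_+$ with $R_0\le S_0$. The \emph{pooled queue} is defined by
\begin{align}
R_{t+1}:=\phi_t(R_t),\qquad
\phi_t(r):=r-D^{\max}_t1_{\{r\ge1\}}-D^{\min}_t1_{\{r\ge2\}}+A_t .
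\label{eq:pool}
\end{align}
The pooled queue keeps a server idle only if there is no customer for it.
The actual system also does so on the event
\begin{align*}
E_t:=\{\min(X^1_t,X^2_t)=0,\ S_t\ge2\}.
\end{align*}

\begin{lemma}
\label{lm:pool}
For every $g\in\mathcal G_c$, the process $\{R_t\}$ is a Markov chain whose distribution depends
only on $\lambda,\mu,R_0$. Moreover, for all $t$,
\begin{gather}
S_{t+1}=\phi_t(S_t)+D^{\min}_t1_{E_t},\label{eq:total}\\
0\le\phi_t(s)-\phi_t(r)\le s-r\quad\text{for }s\ge r\ge 0,\label{eq:mono}\\
S_t\ge R_t\quad\text{and}\quad H^g_t\ge F_t(R_t).\label{eq:lower}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:prelim}.
\end{proof}

Thus $\E[F_t(R_t)]$ is a lower bound on $\E[H^g_t]$ that is the same for all policies.

\section{The Decentralized Policy $\hat g$ and Preliminary Results}
\label{sec:prelim}

In this section $\pi^1_0$ and $\pi^2_0$ are supported in $\{0,\dots,M\}$ for an integer $M\ge1$.

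Let $[LB_t,UB_t]$ be the smallest interval that contains the supports of the conditional PMFs of
$X^1_t$ and $X^2_t$ given the past decisions $(U^1_{0:t-1},U^2_{0:t-1})$.
Define $[\overline{LB}_t,\overline{UB}_t]$ in the same way from $\overline X^1_t$ and
$\overline X^2_t$.\footnote{Equation (28) of OT has upper bounds in place of lower bounds on its right side.
This is a misprint, as their Lemma~1 and their example in Section~5.3 show.}
Both controllers can compute these intervals. The policy $\hat g\in\mathcal G_d$ of OT is
\begin{align}
U^i_t=1\quad\text{if and only if}\quad
\overline X^i_t\ge TH_t:=\tfrac12\bigl(\overline{LB}_t+\overline{UB}_t\bigr).
\label{eq:ghat}
\end{align}
If $TH_t=0$, which can happen only when $\lambda=0$, both queues are empty and nothing is sent.

We measure the controllers' common uncertainty by the \emph{width}
\begin{align*}
W_t:=\max(1,\,UB_t-LB_t).
\end{align*}
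Note that $|X^1_t-X^2_t|\le W_t$ and $W_0\le M$.

\begin{lemma}
\label{lm:width}
Under $\hat g$ we have $W_{t+1}\le W_t$. If $U^1_t=U^2_t=0$, then $W_{t+1}\le\lceil W_t/2\rceil$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:prelim}.
\end{proof}

On the event $E_t$ one queue is empty, so the other holds at most $W_t\le M$ customers.
This is the observation behind the next lemma.

\begin{lemma}
\label{lm:upper}
Under $\hat g$ the following hold.
\begin{enumerate}
\item[(i)] For all $t$, $S_t\le R_t+2M$ and $H^{\hat g}_t\le F_t(R_t+3M)$.
\item[(ii)] If $W_s=1$ and $S_s=R_s$ at some time $s$, then $H^{\hat g}_t=F_t(R_t)$ for all $t\ge s$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:prelim}.
\end{proof}

\section{The finite horizon problem}
\label{sec:finite}

Theorem~1 of OT, together with its extension to centralized policies, now follows at once.

\begin{theorem}
\label{thm:finite}
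Suppose that $X^1_0=X^2_0=x_0$ for a commonly known constant $x_0$.
Then $J^{\hat g}_T\le J^g_T$ for every $T$ and every $g\in\mathcal G_c$.
\end{theorem}
\begin{proof}
Take $R_0=2x_0$. Then $W_0=1$ and $S_0=R_0$, so Lemma~\ref{lm:upper}(ii) and Lemma~\ref{lm:pool} give
$\E[H^{\hat g}_t]=\E[F_t(R_t)]\le\E[H^g_t]$ for every $t$.
\end{proof}

\section{Infinite horizon}
\label{sec:infinite}

We turn to the average cost problem, under the first two assumptions of OT.

\begin{assumption}
\label{as:rate}
$\mu>\lambda$.
\end{assumption}
\begin{assumption}
\label{as:init}
The commonly known PMFs $\pi^1_0,\pi^2_0$ are supported in $\{0,\dots,M\}$ for an integer $M\ge1$.
\end{assumption}

From now on $R_0=0$, and we write $F$ for $F_t$.

\subsection{Analysis}

\begin{theorem}
\label{thm:inf}
Under Assumptions~\ref{as:rate} and~\ref{as:init}, the pooled queue has a stationary PMF $\nu$.
Let $J^*:=\sum_r\nu(r)F(r)\in[0,\infty]$. Then, for every $g\in\mathcal G_c$,
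\begin{align}
\lim_{t\to\infty}\E[H^{\hat g}_t]=J^*\le\liminf_{t\to\infty}\E[H^g_t].
\label{eq:main}
\end{align}
Consequently $J^{\hat g}=J^*\le J^g$, and $\hat g$ is optimal for the average cost per unit time problem.
\end{theorem}

The proof has three steps. Step 1 collects the properties of the pooled queue.
Step 2 shows that the system under $\hat g$ meets the pooled queue. Step 3 passes to the limit.

\subsubsection*{Step 1}
Call slot $t$ \emph{quiet} if $A^1_t=A^2_t=0$ and $D^1_t=D^2_t=1$.
This event has probability $\delta:=(1-\lambda)^2\mu^2$, which is positive by Assumption~\ref{as:rate}.

\begin{lemma}
\label{lm:chain}
Under Assumption~\ref{as:rate}, the chain $\{R_t\}$ visits $0$ infinitely often a.s.
It has a stationary PMF $\nu$ with $\nu(0)>0$ such that
\begin{enumerate}
\item[(i)] $\P(R_t=r)\to\nu(r)$ as $t\to\infty$, and $\P(R_t=r)\le\nu(r)/\nu(0)$ for all $t$ and $r$;
\item[(ii)] if $J^*<\infty$, then $\sum_r\nu(r)F(r+m)<\infty$ for every $m\in\mathbb Z_+$.
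\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:inf}.
\end{proof}

Part (ii) says that a bounded number of extra customers cannot make a finite cost infinite,
however fast $c$ grows.

\subsubsection*{Step 2}
When the pooled queue is empty, the actual system holds at most $2M$ customers.
A long enough run of quiet slots first empties it and then reduces the width to one.

\begin{lemma}
\label{lm:meet}
Under Assumptions~\ref{as:rate} and~\ref{as:init} and the policy $\hat g$, the time
\begin{align*}
\tau:=\inf\{t:W_t=1\text{ and }S_t=R_t\}
\end{align*}
is a.s.\ finite.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:inf}.
\end{proof}

\subsubsection*{Step 3}
\begin{proof}[Proof of Theorem~\ref{thm:inf}]
For any $g\in\mathcal G_c$, Lemma~\ref{lm:pool}, Lemma~\ref{lm:chain}(i) and Fatou's lemma give
\begin{align*}
\liminf_{t\to\infty}\E[H^g_t]\ge\liminf_{t\to\infty}\sum_rF(r)\P(R_t=r)\ge J^* .
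\end{align*}
This applies to $\hat g$ as well. It remains to show that $\limsup_t\E[H^{\hat g}_t]\le J^*$,
and for this we may assume $J^*<\infty$.
We use Lemma~\ref{lm:upper}(ii) on $\{\tau\le t\}$ and Lemma~\ref{lm:upper}(i) on $\{\tau>t\}$ to get
\begin{align*}
\E[H^{\hat g}_t]\le\sum_r\Bigl(F(r)\,\P(R_t=r)+F(r+3M)\,\P(R_t=r,\ \tau>t)\Bigr).
\end{align*}
By Lemmas~\ref{lm:chain}(i) and~\ref{lm:meet}, the $r$th term tends to $F(r)\nu(r)$ and is at most
$2F(r+3M)\nu(r)/\nu(0)$. These bounds are summable by Lemma~\ref{lm:chain}(ii).
By dominated convergence the sum tends to $J^*$, which proves \eqref{eq:main}.
Averaging over $t<T$ and letting $T\to\infty$ gives $J^{\hat g}=J^*\le J^g$.
\end{proof}

\begin{remark}
Assumption~3 of OT is that the policy $g_0$ that never routes has $J^{g_0}<\infty$.
In that case Theorem~\ref{thm:inf} gives $J^{\hat g}\le J^{g_0}<\infty$, so it contains Theorem~2 of OT.
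It also covers costs with $J^*<\infty=J^{g_0}$.
For an example, let $0<\lambda<\mu<1$, $\rho=\frac{\lambda(1-\mu)}{\mu(1-\lambda)}$ and $c(x)=\rho^{-x}$.
An uncontrolled queue has stationary probabilities proportional to $\rho^x$ for $x\ge1$, so $J^{g_0}=\infty$.
With $z=\rho^{-1/2}$ we have
\begin{align*}
\beta:=\E\bigl[z^{A^1_t-D^1_t}\bigr]=1+(z-1)\mu(1-\lambda)(\rho-z^{-1})<1 ,
\end{align*}
and \eqref{eq:pool} gives $\E[z^{R_{t+1}}]\le\beta^2\,\E[z^{R_t}]+z^3$.
Since $F(r)\le2z^{r+1}$, the sequence $\E[F(R_t)]$ is bounded, and so $J^*<\infty$.
\end{remark}

\section{Discussion and Conclusion}
\label{sec:diss}

We can now answer the questions of Section~\ref{sec:intro}.
If the initial queue lengths are commonly known to be at most $M$, the system under $\hat g$ never exceeds
the pooled queue by more than $2M$ customers.
If also $\mu>\lambda$, the excess disappears after a finite time.
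It then has no effect on the average cost, for any convex increasing holding cost.

Signaling enters the argument only through Lemma~\ref{lm:width}: the width never grows, and it is halved,
up to rounding, whenever both controllers keep their customers.
The structural results on information states in Section~3 of OT are not needed,
because the lower bound holds even for a controller who sees both queues.

\appendix

\section{Proofs of the Results in Sections~\ref{sec:pool} and~\ref{sec:prelim}}
\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lm:pool}]
Let $\mathcal F_t$ be generated by $X^1_0,X^2_0$ and the variables $A^i_s,D^i_s$ with $s<t$.
The ranking of the queues at time $t$ is determined by $\mathcal F_t$.
The vector $(A_t,D^1_t,D^2_t)$ is independent of $\mathcal F_t$, and its distribution is unchanged when
$D^1_t$ and $D^2_t$ are exchanged.
Hence $(A_t,D^{\max}_t,D^{\min}_t)$ has this same distribution and is independent of $\mathcal F_t$.
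These triples are therefore i.i.d.\ with a distribution that does not depend on $g$, which proves the first claim.

Routing does not change the total number of customers.
The longer queue is nonempty exactly when $S_t\ge1$.
The shorter one is nonempty exactly when $S_t\ge2$ and $E_t$ does not occur.
Summing \eqref{eq:dyn} over $i$ therefore gives \eqref{eq:total}.

The increment $\phi_t(r+1)-\phi_t(r)$ equals $1-D^{\max}_t$ for $r=0$, equals $1-D^{\min}_t$ for $r=1$,
and equals $1$ for $r\ge2$. This proves \eqref{eq:mono}.

Finally, $S_t\ge R_t$ implies $S_{t+1}\ge\phi_t(S_t)\ge\phi_t(R_t)=R_{t+1}$.
Induction and \eqref{eq:convex} give \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:width}]
Condition on the decisions before time $t$.
If $TH_t=0$, both queues are known to be empty, and $W_{t+1}=1$. Otherwise put
\begin{align*}
h=\lceil TH_t\rceil,\qquad p=\lceil W_t/2\rceil\ge1,\qquad q=\lfloor W_t/2\rfloor\ge0 .
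\end{align*}
Since $|\overline X^i_t-X^i_t|\le1$, the integer $d:=\overline{UB}_t-\overline{LB}_t$ is at most $W_t+2$. Thus
\begin{align*}
h-\overline{LB}_t=\lceil d/2\rceil\le p+1,\qquad
\overline{UB}_t-h=\lfloor d/2\rfloor\le q+1 .
\end{align*}
By \eqref{eq:ghat}, a controller that does not send has $\overline X^i_t\in[h-1-p,\,h-1]$,
and one that sends has $\overline X^i_t\in[h,\,h+1+q]$. There are three cases.
\begin{itemize}
\item If neither sends, both $X^i_{t+1}$ lie in $[h-1-p,\,h-1]$, which has length $p$.
\item If both send, both $X^i_{t+1}$ lie in $[h,\,h+1+q]$, which has length $q+1$.
\item If exactly one sends, the sender ends in $[h-1,\,h+q]$ and the receiver in $[h-p,\,h]$.
Both lie in $[h-p,\,h+q]$, which has length $p+q$.
\end{itemize}
In each case the interval is determined by the decisions up to time $t$, so it contains $[LB_{t+1},UB_{t+1}]$.
All three lengths lie between $1$ and $p+q=W_t$, and the first is $\lceil W_t/2\rceil$.
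\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:upper}]
By Lemma~\ref{lm:width}, $W_t\le M$ for all $t$. On $E_t$ one queue is empty, so
\begin{align}
2\le S_t=|X^1_t-X^2_t|\le W_t\le M\qquad\text{on }E_t .
\label{eq:key}
\end{align}

(i) Initially $S_0-R_0\le2M$.
If $E_t$ does not occur, \eqref{eq:total}--\eqref{eq:lower} give $S_{t+1}-R_{t+1}\le S_t-R_t$.
If $E_t$ occurs, \eqref{eq:key} gives $S_{t+1}\le M+A_t\le M+R_{t+1}$.
By induction, $S_t\le R_t+2M$ for all $t$. It follows that
\begin{align*}
2\max_iX^i_t=S_t+|X^1_t-X^2_t|\le R_t+3M ,
\end{align*}
and so $H^{\hat g}_t\le2c_t(\max_iX^i_t)=F_t(2\max_iX^i_t)\le F_t(R_t+3M)$.

(ii) For $t\ge s$ we have $W_t=1$ by Lemma~\ref{lm:width}, so \eqref{eq:key} rules out $E_t$.
By \eqref{eq:total}, $S_t$ and $R_t$ obey the same recursion from time $s$ on, and hence coincide.
Since $|X^1_t-X^2_t|\le1$, equality holds in \eqref{eq:convex}.
\end{proof}

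\section{Proofs of the Results in Section~\ref{sec:infinite}}
\label{app:inf}

We use the following standard facts (see \citet[Chaps.~3--5]{bremaud}).
An irreducible Markov chain on a countable set is positive recurrent if some nonnegative function of the
state has finite expected increment from every state, and expected increment at most a fixed negative number
outside a finite set (Foster's criterion).
Such a chain visits every state infinitely often and has a unique stationary PMF, which is positive at every state.
If the chain is also aperiodic, its distribution at time $t$ converges to this PMF.

\begin{proof}[Proof of Lemma~\ref{lm:chain}]
A quiet slot takes $r$ to $(r-2)^+$.
Hence the chain is irreducible and aperiodic on the set of states reachable from $0$.
Its increments are bounded, and have mean $2(\lambda-\mu)<0$ from every $r\ge2$, so it is positive recurrent.
Let $\nu$ be its stationary PMF, extended by zero to $\mathbb Z_+$.
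The facts above give the recurrence of $0$ and the convergence in (i).
If $P$ is the transition matrix, then
\begin{align*}
\nu(r)=\sum_s\nu(s)P^t(s,r)\ge\nu(0)\,\P(R_t=r),
\end{align*}
which completes (i).

For (ii), if $\lambda=0$ or $\mu=1$, then $R_t\le2$ for all $t$ and the sum has finitely many nonzero terms.
Otherwise $\varepsilon:=\lambda(1-\lambda)(1-\mu)^2>0$.
One arrival and no service take $r$ to $r+1$, so $\nu(r+1)\ge\nu(r)P(r,r+1)\ge\varepsilon\nu(r)$. Therefore
\begin{equation*}
\sum_r\nu(r)F(r+m)\le\varepsilon^{-m}\sum_r\nu(r+m)F(r+m)\le\varepsilon^{-m}J^* .\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:meet}]
Let $\sigma_1=0$, and let $\sigma_{k+1}$ be the first time $t\ge\sigma_k+3M$ with $R_t=0$.
By Lemma~\ref{lm:chain} these are a.s.\ finite stopping times.
Given the past at time $\sigma_k$, the next $3M$ slots are all quiet with probability $\delta^{3M}$.
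The first $k$ such attempts all fail with probability $(1-\delta^{3M})^k\to0$.
So there is a.s.\ a time $\sigma$ such that $R_\sigma=0$ and the slots $\sigma,\dots,\sigma+3M-1$ are quiet.

By Lemma~\ref{lm:upper}(i), $S_\sigma\le2M$.
A quiet slot removes at least one customer from a nonempty system and adds none,
so the system is empty after the first $2M$ of these slots.
It stays empty during the last $M$ slots, in which neither controller can send.
By Lemma~\ref{lm:width}, each of those slots lowers the width by at least one unless the width already equals $1$.
At time $\sigma+3M$ the width is therefore $1$ and both the system and the pooled queue are empty.
Hence $\tau\le\sigma+3M$.
\end{proof}

\end{document}
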